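# Rejection of overfitted community numbers in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numbers of sender and receiver communities in a stochastic co-block model (ScBM) can be estimated by testing candidate pairs with the largest singular value of a normalized residual matrix. The test statistic is known to be small at the true pair and to diverge when a candidate is too small. We ask what happens when a candidate is too large. Such a candidate describes the network correctly, so one expects it to be accepted. We prove that, with the usual spectral clustering step, it is typically rejected, with a statistic of order $\sqrt n$. For a full-rank model with at least two communities on each side, the accepted pairs form one or two rays rather than a quadrant. One further ray is left undecided when the true numbers differ by one. The cause is a Gaussian limit law, which we prove, for the singular vectors beyond the rank of the model. Discarding these vectors restores the quadrant and makes the sequential estimator consistent without a rank assumption. We also show that labels which only subdivide true communities can raise the largest singular value from $2$ to $4/\sqrt3$, and no further.

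## 1. Introduction

A node of a directed network both sends and receives edges, and the two activities may divide the nodes in different ways. The stochastic co-block model of Rohe et al. (2016) describes this with $K_s$ sender communities and $K_r$ receiver communities. Most methods for fitting the model take these two numbers as inputs.

Qing (2025) estimates them by a sequential procedure called DiGoF. For each candidate pair, it clusters the leading singular vectors of the adjacency matrix, forms a normalized residual matrix $\hat R$, and computes $\hat T_n=\sigma_1(\hat R)-2$. The statistic is asymptotically at most zero at the true pair, provided that the labels are recovered exactly, and it diverges at underfitted pairs. The same two cases are treated by Lei (2016) for undirected networks and by Watanabe and Suzuki (2021) for latent block models. Qing (2025) also plots the statistic far beyond the true pair and reads community numbers of real networks from such plots. We know of no theory for that part of the sequence.

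Earlier work on model selection controls overfitting without describing the overfitted clusters. Wang and Bickel (2017) use a penalty, as do Yang et al. (2026) for bipartite networks. Ma et al. (2021) force successive fits to be nested. Jin et al. (2023) prove that a spectral method with too few clusters does not split a true community. It is natural to expect the counterpart, that a spectral method with too many clusters does not mix true communities. We show that this is false for the clustering step of DiGoF, however well separated the communities are.

The proof requires the distribution of the singular vectors beyond the rank of the model. For undirected block models, Sanna Passino and Heard (2020) and Yang et al. (2021) proposed, on empirical grounds, to model these coordinates as centered Gaussians with community-dependent variances. Taing and Levin (2026) study the error of embeddings of misspecified dimension. Gaussian fluctuations of edge eigenvectors are known for generalized Wigner matrices (Knowles and Yin, 2013) and spiked covariance matrices (Bloemendal et al., 2016). Those models do not cover the block-dependent variances of an ScBM.

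Our contributions are as follows.

- We prove the Gaussian law for the surplus singular vectors of an ScBM. We deduce that overfitted spectral clustering misplaces a positive fraction of the nodes, and that $\hat T_n$ then has order $\sqrt n$.
- We prove that overfitted pairs are accepted when no surplus singular vector is used. This describes the set of pairs accepted by DiGoF and gives a variant that is consistent for block matrices of any rank.
- We find the sharp bound $4/\sqrt3-2$ for $\hat T_n$ over labels that subdivide the true communities.

## 2. Model formulation and problem statement

This section recalls the model and the test, and states the question and the assumptions.

### 2.1. Stochastic co-block model (ScBM)

**Definition 1.** Fix labels $g^s\in\{1,\dots,K_s\}^n$ and $g^r\in\{1,\dots,K_r\}^n$ and a $K_s\times K_r$ matrix $B$ of probabilities. Put $\Omega(i,j)=B(g^s(i),g^r(j))$ for all $i,j$. The adjacency matrix $A$ has zero diagonal and independent entries $A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j))$ for $i\ne j$.

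### 2.2. Core problem: overfitted candidate pairs

For a candidate pair $(k_s,k_r)$, Qing (2025) computes the following statistic.

**Algorithm 1** (Spectral clustering and test statistic).

1. Let $U$ and $V$ hold the leading $\min(k_s,k_r)$ left and right singular vectors of $A$.
2. Cluster the rows of $U$ by $k$-means with $k_s$ centers, and the rows of $V$ by $k$-means with $k_r$ centers.
3. Let $\hat\Omega(i,j)$ be the mean of $A$ over the estimated block containing $(i,j)$. Set $\hat R(i,i)=0$ and
$$\hat R(i,j)=\frac{A(i,j)-\hat\Omega(i,j)}{\sqrt{(n-1)\hat\Omega(i,j)(1-\hat\Omega(i,j))}}\quad(i\ne j),\qquad \hat T_n=\sigma_1(\hat R)-2 .$$

We read $0/0$ as $0$. By $k$-means we mean that a set of at most $k$ centers minimizes the sum of squared distances, and that each row goes to a nearest center. Ties may be broken arbitrarily.

A pair is *accepted* if $\hat T_n<n^{-\varepsilon}$, with default $\varepsilon=1/5$. DiGoF examines the pairs in order of increasing $k_s+k_r$, up to a bound that grows with $n$. It returns the first accepted pair, or the last pair if none is accepted.

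A pair is *underfitted* if $k_s<K_s$ or $k_r<K_r$, and *adequate* otherwise. An adequate pair other than $(K_s,K_r)$ is *overfitted*. Our problem is to decide which overfitted pairs are accepted.

### 2.3. Theoretical assumptions

**Assumption 1.** The matrix $B\in(0,1)^{K_s\times K_r}$ is fixed and has distinct rows and distinct columns.

**Assumption 2.** The size $n_a$ of each sender or receiver community $a$ satisfies $n_a/n\to p_a>0$.

Both assumptions hold throughout, and they imply Assumptions 1–3 of Qing (2025). Candidate pairs are fixed as $n\to\infty$, and "w.h.p." means with probability tending to one. For an adequate pair we write
$$q=\operatorname{rank}(B),\qquad d=\min(k_s,k_r)-q\ \ge 0 .$$
Thus $d$ is the number of *surplus* singular vectors used by Algorithm 1.

## 3. Goodness-of-fit test under overfitting

We first describe the points that $k$-means receives, and then the resulting statistic. Proofs are in the Appendix.

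### 3.1. Surplus singular vectors and their asymptotic behavior

Recall that convergence in the Wasserstein distance $W_2$ is weak convergence together with convergence of second moments.

**Theorem 1.** *There are distinct points $\mu_1,\dots,\mu_{K_s}\in\mathbb R^q$ and numbers $\alpha_1,\dots,\alpha_{K_s}>0$ with $\sum_a p_a\alpha_a^2=1$, depending only on $B$ and the proportions, such that the following holds for every adequate pair with $d\geq1$. After an orthogonal transformation of the first $q$ columns of $U$, the empirical distribution of the rows of $\sqrt n\,U$ in sender community $a$ converges in $W_2$, in probability, to*
$$\delta_{\mu_a}\otimes N(0,\alpha_a^2I_d).$$
*The corresponding statement holds for $V$ and the receiver communities.*

The communities therefore appear as parallel Gaussian clouds. The distances between the clouds stay bounded as $n$ grows, while each limiting cloud is unbounded.

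### 3.2. Test statistic and its asymptotic behavior

**Definition 2.** Estimated labels are *pure* if every estimated community lies inside a true community. They are *$\theta$-mixed* if some estimated sender or receiver community contains at least $\theta n$ nodes from each of two true communities.

**Theorem 2.** *Consider an adequate pair with $d\ge1$. Suppose that on one of the two sides the true number $K$ and the candidate number $k$ satisfy $2\le K<k$, and that $d\ge2$ or $k<2K$. Then there are $\theta,c>0$ such that w.h.p. the labels of Algorithm 1 are $\theta$-mixed and*
$$c\sqrt n\le\hat T_n\le\sqrt n .$$

This is the same order as under underfitting. The following calculation shows the mechanism.

**Example 1.** Take two communities of equal size on each side, with $B(1,1)=B(2,2)\ne B(1,2)=B(2,1)$, and the candidate $(3,3)$. Then $d=1$, $\mu_a=(1,\pm1)$ and $\alpha_a=1$. The best pure clustering of the limiting distribution keeps one community whole and halves the other, with surplus coordinates $\pm\sqrt{2/\pi}$ at the two new centers. A node of the first community with surplus coordinate $z$ is closer to a new center when
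$$4+\big(|z|-\sqrt{2/\pi}\big)^2<z^2,$$
that is, when $|z|>2.905\ldots$. About $0.37\%$ of that community satisfies this inequality, so the pure clustering is not optimal. The example also shows that the constants in Theorem 2 can be small.

The next theorem shows that the extra clusters are harmless once the surplus singular vectors are removed.

**Theorem 3.** *Suppose that Step 1 of Algorithm 1 keeps only the leading $q$ singular vectors, as it does when $d=0$. Then for every adequate pair there is a constant $C$ such that w.h.p. the labels are pure and*
$$|\hat T_n|\le Cn^{-1/4}\log^2n .$$

Purity alone does not give this conclusion, because the subdivision may depend on the noise.

**Theorem 4.** *For an adequate pair, let $T_n^{\max}$ be the maximum of $\hat T_n$ over all pure labels with at most $k_s$ sender and $k_r$ receiver communities, each of size at least $n^{2/3}$. For every $\epsilon>0$, w.h.p.*
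$$T_n^{\max}\le 4/\sqrt3-2+\epsilon .$$
*If $k_s$ and $k_r$ are large enough, depending on $\epsilon$ and the model, then also $T_n^{\max}\ge4/\sqrt3-2-\epsilon$ w.h.p.*

**Remark 1.** The factor $2/\sqrt3$ is the norm of triangular truncation on $2\times2$ matrices (Angelos et al., 1992). The new point in Theorem 4 is that partitions of a random network attain it.

## 4. Sequential estimation of community numbers

We now apply these results to the search over candidate pairs. In this section $0<\varepsilon<1/4$, which includes the default.

### 4.1. Pairs accepted by the sequential testing algorithm

**Corollary 1.** *Let $2\le K_s\le K_r$ and $\operatorname{rank}(B)=K_s$. Every pair with*
$$k_s\ge K_s,\qquad k_r\ge K_r,\qquad\min(k_s,k_r)=K_s$$
*is accepted w.h.p. Every other pair is rejected w.h.p., except possibly the pairs $(k_s,K_r)$ with $k_s\ge2K_s$ in the case $K_r=K_s+1$.*

For the $2\times4$ block matrix in the experiments of Qing (2025), the asymptotically accepted pairs are exactly $(2,4),(2,5),(2,6),\dots$. For a full-rank $3\times3$ matrix they are exactly $(3,k)$ and $(k,3)$ with $k\ge3$. A rejection therefore does not show that more communities are needed, and the upward search cannot be replaced by bisection.

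When $B$ is rank deficient, there may be no accepted pair at all.

**Corollary 2.** *Let $B=bb^\top$ with $b=(0.3,0.4,0.5)^\top$, and let all proportions equal $1/3$. Then every fixed pair is rejected w.h.p., and the output of DiGoF satisfies $\hat K_s+\hat K_r\to\infty$ in probability.*

**Remark 2.** Exact recovery at the true pair is a hypothesis of Theorem 1 of Qing (2025), and it is used in the proof of the consistency result, Theorem 3, of that paper. Corollary 2 shows that consistency can fail without it.

### 4.2. Rank-truncated variant and its estimation consistency

**Algorithm 2** (Rank-truncated DiGoF). Let $\hat q$ be the number of singular values of $A$ above $\sqrt{n\log n}$. Run DiGoF, keeping only $\min(k_s,k_r,\hat q)$ singular vectors in Step 1 of Algorithm 1.

**Corollary 3.** *With this truncation, every adequate pair is accepted w.h.p. and every underfitted pair is rejected w.h.p. In particular, Algorithm 2 returns $(K_s,K_r)$ w.h.p., whatever the rank of $B$.*

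## 5. Conclusion

The residual singular value test, run with its own spectral clustering step, rejects most models that are larger than necessary. The surplus singular vectors have Gaussian entries, and their tails carry a positive fraction of the nodes into clusters of other communities. Truncating at the estimated rank removes the effect.

Some cases remain open. On the exceptional ray of Corollary 1, our proof gives rejection unless the Gaussian clouds of all sender communities have optimal quantizers with the same convex hull. We have not decided what happens in that case. When one side has a single community, Theorems 2 and 3 settle only some of the candidate pairs. We have also not treated local optima of $k$-means, sparse networks, or growing community numbers.

## Appendix A. Proofs

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ may depend on the model and the candidate pair. Limits of random quantities are in probability. Lemmas 2–6 are collected in Section A.6.

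Let $A^\circ$ be $A$ with independent $\mathrm{Bernoulli}(\Omega(i,i))$ diagonal entries, so that $\|A-A^\circ\|\le1$. Define
$$E=\frac{A^\circ-\Omega}{\sqrt n},\qquad R(i,j)=\frac{E(i,j)}{\sqrt{\Omega(i,j)(1-\Omega(i,j))}} .$$
Let $P_0,Q_0$ be the orthogonal projections that average over the true sender and receiver communities. Let $P,Q$ be those for the estimated communities.

A *block noise matrix* is an $n\times n$ matrix $Y$ with independent centered entries bounded by $C/\sqrt n$, which are identically distributed within each true block $(a,b)$ and have variance $S_{ab}/n$ there, for fixed $S_{ab}>0$. Both $E$ and $R$ are of this kind. The *dilation* of $Y$ is
$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
Its coordinates fall into $K_s+K_r$ communities. We extend $S$ to a symmetric matrix on all of them, with $S_{ab}=0$ when $a$ and $b$ are on the same side.

By Lemma 2, $\|A-\Omega\|\le C\sqrt n$ w.h.p. The $q$ nonzero singular values of $\Omega$ have order $n$. Hence the leading $q$ singular values of $A$ have order $n$, and the others are at most $C\sqrt n$.

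### A.1. Proof of Theorem 1

We prove a statement about all approximate top singular vectors. It is modeled on the theorem of Backhausz and Szegedy (2019) on almost eigenvectors of random regular graphs. The proof here is a cavity argument that removes a small positive fraction of the rows.

**Lemma 1.** *Let $Y$ be a block noise matrix and let $\sigma_*$ be the limit of $\|Y\|$. There are constants $\alpha_a>0$ with the following property. Suppose that $u_1,\dots,u_d$ and $v_1,\dots,v_d$ are two orthonormal systems, depending on $Y$ in any way, with $u_j^\top Yv_j\to\sigma_*$ for each $j$. Then in each community $a$ the empirical distribution of the rows of $\sqrt n(u_1,\dots,u_d)$, or of $\sqrt n(v_1,\dots,v_d)$, converges to $N(0,\alpha_a^2I_d)$ in $W_2$.*

*Proof.* We have $\|Yv_j-\sigma_*u_j\|^2\le\|Y\|^2-2\sigma_*u_j^\top Yv_j+\sigma_*^2\to0$, and likewise for $Y^\top$. Fix a unit vector $\phi\in\mathbb R^d$ and put $w=\sum_j\phi_j(u_j,v_j)\in\mathbb R^{2n}$. Then
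$$\|w\|^2=2,\qquad\|(H-\sigma_*)w\|\to0. \tag{1}$$
By the Cramér–Wold device, it suffices to show that the entries of $\sqrt n\,w$ in community $a$ have $W_2$ limit $N(0,\alpha_a^2)$, with $\alpha_a$ not depending on $w$.

**Step 1: Choice of scales.** Take $\nu_a$ and $m_a(z)$ from Lemma 2. For $z>\sigma_*$ we have $m_a(z)>0$, so equation (12) gives $\sum_bS_{ab}p_bm_b(z)<z$. By monotone convergence,
$$m_a:=\lim_{z\downarrow\sigma_*}m_a(z)=\int\frac{\nu_a(dt)}{\sigma_*-t}\in(0,\infty).$$
For small $\epsilon>0$, put $z=\sigma_*+\epsilon$ and define $\eta>0$ by
$$\eta^2=\sum_ap_a\int\frac{\epsilon\,\nu_a(dt)}{(z-t)^2}.$$
The integrand is at most $1/(\sigma_*-t)$, so $\eta\to0$ as $\epsilon\to0$ by dominated convergence. We let $n\to\infty$ with $\epsilon$ fixed. Constants do not depend on $\epsilon$, and $o_\epsilon(1)$ denotes a quantity bounded w.h.p. by a number that tends to zero with $\epsilon$.

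**Step 2: Removing a set of rows.** Divide community $a$ deterministically into sets of size between $\epsilon\eta n$ and $2\epsilon\eta n$. Their number is bounded in $n$. Fix one such set $I$, of size $N$, and note that $H_{II}=0$. Put
$$X=H_{I,I^c},\qquad H'=H_{I^c,I^c},\qquad G=(z-H')^{-1},\qquad M=\epsilon G .$$
The rows $\xi_i$ of $\sqrt nX$ are independent copies of a vector $\xi$ and are independent of $H'$. The covariance $\Sigma$ of $\xi$ is diagonal, with entry $S_{ab}$ on community $b$.

By Lemma 2 and Cauchy interlacing, w.h.p. $G$ is positive definite, $\|M\|\le2$, and
$$\|M\|_F^2\le\epsilon^2\operatorname{tr}(z-H)^{-2}\le2n\epsilon\eta^2\le2\eta N .$$
So Lemma 4 applies conditionally on $H'$. Part (a) gives
$$\|XGX^\top-n^{-1}\operatorname{tr}(\Sigma G)I_N\|\le CN/(n\epsilon)\le C\eta .$$
Padded with zeros, $G$ differs from $(z-H)^{-1}$ by a matrix of rank at most $N$ and norm at most $4/\epsilon$. Hence
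$$n^{-1}\operatorname{tr}(\Sigma G)=\sum_bS_{ab}p_bm_b(z)+O(\eta)=z-1/m_a(z)+O(\eta),$$
and therefore
$$\|\sigma_*I_N-XGX^\top-m_a^{-1}I_N\|=o_\epsilon(1). \tag{2}$$

**Step 3: A distributional equation.** Write $w=(w_I,w')$ and $y=Mw'$. The two block rows of (1) give
$$\sigma_*w_I=Xw'+o(1),\qquad w'=y+GX^\top w_I+o(1),$$
with errors in Euclidean norm. Thus $(\sigma_*-XGX^\top)w_I=Xy+o(1)$. Lemma 4(b) gives $\|Xy\|^2\le CN/n$. With (2), we get $\|w_I\|^2\le CN/n$ and
$$\frac1N\sum_{i\in I}\big(\sqrt n\,w_i-m_a\langle\xi_i,y\rangle\big)^2=o_\epsilon(1). \tag{3}$$
Moreover $\|GX^\top\|^2\le\|G\|\,\|XGX^\top\|\le C/\epsilon$, so
$$\|w'-y\|^2\le CN/(n\epsilon)\le C\eta . \tag{4}$$

Let $f$ be bounded and Lipschitz, or let $f(t)=t^2$. Extend $\xi$ by zeros on $I$, and write $\mathbb E_\xi$ for expectation over an independent copy of $\xi$ alone. Lemma 4(b) is uniform in $y$, so together with (3) and (4) it gives
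$$\frac1N\sum_{i\in I}f(\sqrt n\,w_i)=\mathbb E_\xi f(m_a\langle\xi,w\rangle)+o_\epsilon(1).$$
The law of the extended $\xi$ is the same for all sets $I$ in community $a$. Averaging over these sets and letting $\epsilon\to0$, we obtain
$$\frac1{n_a}\sum_{i\in a}f(\sqrt n\,w_i)-\mathbb E_\xi f(m_a\langle\xi,w\rangle)\to0 . \tag{5}$$

**Step 4: Solving the equation.** Let $x_a=\sum_{i\in a}w_i^2$. Taking $f(t)=t^2$ in (5) gives
$$x_a-p_am_a^2\sum_bS_{ab}x_b\to0,\qquad\sum_ax_a=2 .$$
The matrix $(p_am_a^2S_{ab})$ is nonnegative and irreducible. By the Perron–Frobenius theorem, it has at most one nonnegative fixed vector $x^*$ with sum $2$, and such a vector is positive. By compactness, $x^*$ exists and $x\to x^*$. Put $\alpha_a^2=x_a^*/p_a$. The variance of $m_a\langle\xi,w\rangle$ under $\mathbb E_\xi$ then tends to $\alpha_a^2$.

Next apply (5) to $t^2$ and to $\min(t^2,L)$, and subtract. Since $\mathbb E_\xi\langle\xi,w\rangle^4\le C$,
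$$\max_iw_i^2\le\frac Ln+\frac1n\sum_i(nw_i^2-L)_+\le\frac CL+o(1).$$
As $L$ is arbitrary, $\max_i|w_i|\to0$. By Lindeberg's central limit theorem, the law of $m_a\langle\xi,w\rangle$ under $\mathbb E_\xi$ tends to $N(0,\alpha_a^2)$. Now (5) proves the lemma. ∎

*Proof of Theorem 1.* Choose an orthonormal basis $U_*$ of the column space of $\Omega$ such that the rows of $\sqrt nU_*$ in community $a$ converge to a point $\mu_a$. The matrix with rows $\mu_a$ has the same column space as $B$, so these points are distinct. By Wedin's theorem, the first $q$ columns of $U$ are within $Cn^{-1/2}$ of $U_*$ in Frobenius norm, after an orthogonal transformation.

Now let $(u_j,v_j)$ be the $j$th singular pair of $A$, with $j>q$ fixed, and let $\sigma_*$ be the limit of $\|E\|$. Weyl's inequalities give
$$\sigma_{j+q}(E)-n^{-1/2}\le\sigma_j(A)/\sqrt n\le\|E\|+n^{-1/2}.$$
Both bounds tend to $\sigma_*$ by Lemma 2. Also $\|\Omega v_j\|$ and $\|\Omega^\top u_j\|$ are at most $C\sqrt n$, so
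$$|u_j^\top\Omega v_j|\le\|\Omega^\top u_j\|\,\|\Omega v_j\|/\sigma_q(\Omega)\le C .$$
Hence $u_j^\top Ev_j\to\sigma_*$, and Lemma 1 applies to the $d$ surplus pairs. The identity $\sum_a p_a\alpha_a^2=1$ on each side follows from $\|u_j\|=\|v_j\|=1$. ∎

### A.2. Proof of Theorem 2

For a distribution $\lambda$ with finite second moment, let
$$\Phi_k(\lambda)=\min_{|\mathcal C|\le k}\int\operatorname{dist}(x,\mathcal C)^2\,\lambda(dx).$$
The minimum is attained, and $\Phi_k^{1/2}$ is $1$-Lipschitz in $W_2$. On the side named in the theorem, put
$$\gamma_a=N(0,\alpha_a^2I_d),\qquad\lambda=\sum_ap_a\,\delta_{\mu_a}\otimes\gamma_a,\qquad\Phi^{\rm pure}_k=\min_{j_a\ge1,\ \sum j_a=k}\ \sum_ap_a\Phi_{j_a}(\gamma_a).$$

**Step 1: Pure clusterings are not optimal.** We show that
$$\Phi_k(\lambda)<\Phi_k^{\rm pure}. \tag{6}$$
Choose an optimal allocation $(j_a)$, and for each $a$ an optimal set $\mathcal C_a$ of $j_a$ centers for $\gamma_a$. If $j_a=1$ then $\mathcal C_a=\{0\}$. If $j_a\ge2$ then $\mathcal C_a$ contains a nonzero point. Since $k>K$, some $j_a$ is at least $2$.

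We can arrange that two of these sets have different convex hulls. If $k<2K$, this holds because some other $j_a$ equals $1$. If $d\ge2$, take a set $\mathcal C_a$ containing a nonzero point. Its hull is a polytope, so it is not invariant under all rotations. Every rotation of $\mathcal C_a$ is still optimal for $\gamma_a$, and one of them has a hull different from that of a second community.

By separation, there are then communities $a,a'$ and a unit vector $\phi$ with
$$\max_{x\in\mathcal C_{a'}}\langle x,\phi\rangle>\max_{x\in\mathcal C_a}\langle x,\phi\rangle .$$
For any finite set $\mathcal C$, we have $\operatorname{dist}(t\phi,\mathcal C)^2=t^2-2t\max_{x\in\mathcal C}\langle x,\phi\rangle+O(1)$ as $t\to\infty$. So the open set of $z\in\mathbb R^d$ with
$$\|\mu_a-\mu_{a'}\|^2+\operatorname{dist}(z,\mathcal C_{a'})^2<\operatorname{dist}(z,\mathcal C_a)^2$$
is nonempty, and it has positive $\gamma_a$-measure.

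Consider the centers $\bigcup_b\{\mu_b\}\times\mathcal C_b$. Sending each point to the nearest center of its own community costs $\Phi_k^{\rm pure}$. Sending it to the nearest center overall costs strictly less. This proves (6).

**Step 2: Inequality (6) forces mixing.** By Theorem 1, the optimal $k$-means cost per row of the embedding scaled by $\sqrt n$ tends to $\Phi_k(\lambda)$. Suppose that the labels are not $\theta$-mixed. Assign each cluster to the true community most represented in it, and delete its other members. At most $kK\theta n$ rows are deleted. For small $\theta$, every community therefore receives at least one cluster.

Convergence in $W_2$ makes the squared norms of the rows uniformly integrable. So the remaining rows of community $a$ have an empirical distribution within $o_\theta(1)$ of $\delta_{\mu_a}\otimes\gamma_a$ in $W_2$, where $o_\theta(1)\to0$ as $\theta\to0$. The cost per row is thus at least $\Phi_k^{\rm pure}-o_\theta(1)$. For a small fixed $\theta$, this contradicts (6) w.h.p.

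**Step 3: Conclusion.** Lemma 5 gives $\hat T_n\ge c\sqrt n$. On an estimated block with mean $\hat b$, the average of $(A(i,j)-\hat b)^2$ is $\hat b(1-\hat b)$. Hence $\|\hat R\|_F^2\le n^2/(n-1)$, which gives $\hat T_n\le\sqrt n$. ∎

### A.3. Proof of Theorem 3

The clusters are nearly determined by the block sums of the rows and columns of $A$. We first make the rest of the noise independent of these sums. Put $\kappa=n^{-1/4}\log n$. Let $U_0,V_0$ have the normalized indicators of the true communities as columns, so that $P_0=U_0U_0^\top$ and $Q_0=V_0V_0^\top$. All bounds below hold w.h.p.

**Step 1: Resampling the block sums.** For each sender community $a$ and column $j$, let $N_{aj}=\sum_{i\in a}A^\circ(i,j)$. Order the nodes of $a$ at random, with the ones of column $j$ before the zeros. This ordering is uniform and independent of $N_{aj}$. Draw an independent copy $N'_{aj}$ of $N_{aj}$, and place ones in exactly the first $N'_{aj}$ positions. The resulting matrix $A'$ has the law of $A^\circ$ and is independent of all the $N_{aj}$.

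Apply the same operation to the rows of $A'$, with fresh randomness, to get $A''$. Define $R',R''$ from $A',A''$ as $R$ is defined from $A^\circ$. Let $x_i$ be the rows of $\sqrt nR'V_0$ and $y_j$ the rows of $\sqrt nR^\top U_0$. Then $R''$ has the law of $R$ and is independent of the whole family $(x_i),(y_j)$. We claim that
$$\|(I-P_0)(R-R')\|\le\kappa,\qquad\|(R'-R'')(I-Q_0)\|\le\kappa,\qquad\max_i\|\sqrt n\,((R-R')V_0)_{i\cdot}\|\le\kappa. \tag{7}$$

For the first bound, condition on the counts, which satisfy $|N_{aj}-N'_{aj}|\le C\sqrt{n\log n}$. The columns $D_j$ of $(I-P_0)(R-R')$ are independent, and $\|D_j\|^2\le L:=C\sqrt{\log n/n}$. The blocks of $D_j$ are independent, and each is exchangeable with sum zero. Hence $\mathbb ED_jD_j^\top\preceq(CL/n)I$. The matrix Chernoff inequality (Tropp, 2012) gives $\|\sum_jD_jD_j^\top\|\le CL\log n\le\kappa^2$. The second bound is proved in the same way.

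For the third, fix $i$. Unconditionally, the variables $(A^\circ-A')(i,j)$ are independent over $j$, centered, bounded by $1$, and have variance at most $Cn^{-1/2}$. By Bernstein's inequality, their sums over receiver communities are at most $Cn^{1/4}\sqrt{\log n}$, uniformly in $i$. This proves (7).

The coordinates of the $x_i$ are independent standardized binomial variables. Therefore
$$\max_i\|x_i\|\le C\sqrt{\log n},\qquad n^{-1}\sum_ix_ix_i^\top\to I .$$
By the Berry–Esseen theorem and the Vapnik–Chervonenkis inequality, every slab of width $t\ge\kappa$ contains at most $Ctn$ of the $x_i$. The same facts hold for the $y_j$. Since $R$ and $R'$ have the same law, $\|RQ_0\|\to1$ and $\|P_0R\|\to1$.

**Step 2: Description of the clusters.** We treat senders; receivers are treated in the same way with the $y_j$. Let $\Lambda$ be the diagonal matrix of the leading $q$ singular values of $A$. From $V=A^\top U\Lambda^{-1}$ we get $\|(I-Q_0)V\|\le Cn^{-1/2}$. Hence
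$$U\Lambda=AV=\Omega V+(A^\circ-\Omega)Q_0V+\Delta,\qquad\|\Delta\|_F\le C .$$
Using the third bound in (7), the row $h_i$ of $nU$, for $i$ in community $a$, has the form
$$h_i=\beta_a+L_ax_i+e_i . \tag{8}$$
Here $\beta_a$ is the corresponding row of $n\Omega V\Lambda^{-1}$, and
$$L_a=n\Lambda^{-1}V^\top V_0\operatorname{diag}_b\big(\sqrt{B(a,b)(1-B(a,b))}\big)$$
has all its $q$ singular values in $[c,C]$. The errors satisfy $\|e_i\|\le C$ for all $i$, and $\|e_i\|\le C\kappa$ for all but $\sqrt n$ nodes. The slab bound therefore also holds for the points $h_i-e_i$ and for the points $h_i$.

*The clusters are pure.* We have $\|\Omega(I-VV^\top)\|\le C\sqrt n$. Each row of this matrix is repeated at least $cn$ times, so it has norm at most $C$. Distinct rows of $\Omega$ are at distance at least $c\sqrt n$, and hence so are the $\beta_a$. Using the $\beta_a$ as centers costs at most $Cn$. Thus each community has a point within $C$ of an optimal center, and every $h_i$ is within $C\sqrt{\log n}$ of its own center. Points of different communities cannot share a center.

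*Each cluster has at least $cn/\log n$ members.* Fix a community $a$ and a small constant $\delta$. At least half of its points lie within $C$ of $\beta_a$. By the slab bound, at most $C\delta n$ points lie within $\delta$ of a center. So some ball of radius $\delta/2$ contains $cn$ points that are at distance at least $\delta$ from all centers. Adding the center of this ball lowers the cost by at least $cn$. If a cluster is not a whole community, deleting its center raises the cost by at most $C\log n$ per member. Optimality gives the claim.

*The clusters are nearly determined by the $x_i$.* Take a cluster in community $a$, with closed Voronoi cell $\mathcal W$. Define its *ideal version* as $\{i\in a:\beta_a+L_ax_i\in\mathcal W\}$. If $i$ belongs to just one of the two sets, then the segment from $h_i$ to $h_i-e_i$ meets the boundary of $\mathcal W$. By (8) and the slab bound, there are at most $C\kappa n$ such nodes. An ideal version is cut out of the $x_i$ of one community by at most $k_s$ half-spaces. It therefore belongs to a family of at most $n^C$ sets that depends only on $(x_i)$.

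Let $\Pi$ project onto the span of the columns of $R'V_0$ and the indicators of the ideal sender clusters. Let $\Pi'$ project onto the span of the columns of $R^\top U_0$ and the indicators of the ideal receiver clusters. The last two claims give
$$\|(I-\Pi)P\|\le\tau,\qquad\|(I-\Pi')Q\|\le\tau,\qquad\text{where }\tau^2=C\kappa\log n. \tag{9}$$

**Step 3: A strict inequality on these subspaces.** Condition on $(x_i),(y_j)$. There are at most $n^C$ possible pairs $(\Pi,\Pi')$. They have bounded rank and are independent of $R''$. Choose orthonormal bases for all of them. Hoeffding's inequality and a union bound give $\|\Pi R''\Pi'\|=o(1)$, so $\|PR''Q\|=o(1)$ by (9).

Let $H''$ be the dilation of $R''$, let $z=2+2n^{-1/4}$, and put $\tilde\Pi=\Pi\oplus\Pi'$. Lemma 3 and a union bound give $z-H''\succ0$ and $\|\tilde\Pi(z-H'')^{-1}\tilde\Pi\|\le5/4$. Equivalently, $H''\preceq z-\frac45\tilde\Pi$. Thus for all $u,v\in\mathbb R^n$,
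$$u^\top R''v\le(1+n^{-1/4})(\|u\|^2+\|v\|^2)-\tfrac25\big(\|\Pi u\|^2+\|\Pi'v\|^2\big). \tag{10}$$

**Step 4: Conclusion.** Put $Z=(I-P_0)R(I-Q_0)$. Purity gives $PP_0=P_0$ and $Q_0Q=Q_0$, so
$$R-PRQ=Z-PZQ+P_0R(I-Q)+(I-P)RQ_0. \tag{11}$$
By (7), replacing $Z$ with $Z''=(I-P_0)R''(I-Q_0)$ changes the right side by at most $4\kappa$ in norm.

Take unit vectors $u,v$. Write $u_0=P_0u$, $u_1=u-u_0$, $v_0=Q_0v$, $v_1=v-v_0$, and put $s=\|\Pi u_1\|$ and $t=\|\Pi'v_1\|$. By (10) and (9),
$$u^\top Z''v\le\|u_1\|^2+\|v_1\|^2+2n^{-1/4}-\tfrac25(s^2+t^2),\qquad|u^\top PZ''Qv|\le o(1)(s+\tau)(t+\tau).$$
The vector $(I-P)Rv_0$ is orthogonal to $u_0$ and has norm at most $(1+o(1))\|v_0\|$. By (7) and (9), its component outside the range of $\Pi$ has norm at most $2\tau\|v_0\|$. Hence
$$u^\top(I-P)RQ_0v\le(1+o(1))\|v_0\|(s+2\tau)\le\|v_0\|^2+(\tfrac14+o(1))(s+2\tau)^2 .$$
In the same way, $u^\top P_0R(I-Q)v\le\|u_0\|^2+(\frac14+o(1))(t+2\tau)^2$. Adding the four terms of (11) gives
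$$u^\top(R-PRQ)v\le2+C\kappa+\sum_{x\in(s,t)}\Big[\tfrac13(x+2\tau)^2-\tfrac25x^2\Big]\le2+C\tau^2,$$
where the sum has the two terms $x=s$ and $x=t$. In the other direction, $\|R-PRQ\|\ge\sigma_{k_s+1}(R)\ge2-n^{-1/2}$ by Lemma 3. Lemma 6 transfers both bounds to $\hat R$, with an error of at most $Cn^{-1/2}\log n$. ∎

### A.4. Proof of Theorem 4

By Lemma 6, we may replace $\hat R$ with $R-PRQ$, uniformly over the labels considered.

**Step 1: Upper bound.** For unit vectors $u,v$, write $\|Pu\|=\cos\varphi$ and $\|Qv\|=\cos\psi$ with $\varphi,\psi\in[0,\pi/2]$. Then $u^\top(R-PRQ)v$ is at most $\|R\|$ times the nuclear norm of $uv^\top-(Pu)(Qv)^\top$. In suitable orthonormal systems, this matrix is
$$\begin{pmatrix}0&\cos\varphi\sin\psi\\ \sin\varphi\cos\psi&\sin\varphi\sin\psi\end{pmatrix}.$$
Its squared nuclear norm is its squared Frobenius norm plus twice its absolute determinant. With $t=\cos\varphi\cos\psi$, this equals
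$$1-t^2+2t\sin\varphi\sin\psi\le1-t^2+2t(1-t)\le4/3 .$$
Since $\|R\|\to2$, the upper bound follows.

**Step 2: Lower bound.** Let $(u_1,v_1)$ and $(u_2,v_2)$ be the two leading singular pairs of $R$. Put
$$O=\frac1{\sqrt3}\begin{pmatrix}-1&\sqrt2\\ \sqrt2&1\end{pmatrix},\qquad(\tilde v_1,\tilde v_2)=(v_1,v_2)O .$$
The matrix $O$ is orthogonal, and $u_i^\top R\tilde v_j\to2O_{ij}$. By Lemma 1 applied to $R$, the rows of $\sqrt n(u_1,u_2)$ and of $\sqrt n(\tilde v_1,\tilde v_2)$ have an isotropic Gaussian limit in each community.

Cut each sender community into $J$ parts according to the value of $\sqrt n\,u_1$, at the $J$-quantiles of its limiting law. Cut each receiver community in the same way according to $\sqrt n\,\tilde v_1$. All parts have size of order $n$. The limiting coordinates are independent, so $\|Pu_2\|\to0$ and $\|Q\tilde v_2\|\to0$. The norms $\|u_1-Pu_1\|$ and $\|\tilde v_1-Q\tilde v_1\|$ have limits that vanish as $J\to\infty$.

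Take $u=(u_1+\sqrt2u_2)/\sqrt3$ and $v=(\tilde v_1+\sqrt2\tilde v_2)/\sqrt3$. Letting $n\to\infty$ and then $J\to\infty$, we get
$$u^\top Rv-(Pu)^\top R(Qv)\to\frac{10}{3\sqrt3}+\frac2{3\sqrt3}=\frac4{\sqrt3}. \qquad ∎$$

### A.5. Proofs of the corollaries

*Proof of Corollary 1.* The listed pairs are the adequate pairs with $d=0$, and they are accepted by Theorem 3. Underfitted pairs are rejected by Lemma 5. Any other pair has $d\ge1$ and $k_s>K_s$. Theorem 2 applies on the sender side unless $d=1$ and $k_s\ge2K_s$. In that case $k_s>K_s+1$, so $k_r=K_s+1$ and $K_r\in\{K_s,K_s+1\}$. If $K_r=K_s$, Theorem 2 applies on the receiver side. The remaining case is the stated exception. ∎

*Proof of Corollary 2.* Here $q=1$, so every adequate pair has $d\ge2$. Overfitted pairs are rejected by Theorem 2 and underfitted pairs by Lemma 5.

At the pair $(3,3)$ we have $d=2$ and $\Phi_3^{\rm pure}=2$. The points $\mu_a=\sqrt3\,b_a/\|b\|$ have variance $1/25$. Split $\lambda$ into two cells by the sign of the first surplus coordinate. Since $(\sum_a\alpha_a)^2\ge\sum_a\alpha_a^2=3$,
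$$\Phi_3(\lambda)\le2+\frac1{25}-\frac2\pi\Big(\frac{\alpha_1+\alpha_2+\alpha_3}3\Big)^2\le2+\frac1{25}-\frac2{3\pi}<2 .$$
So (6) holds, and Steps 2 and 3 of Section A.2 show that $(3,3)$ is rejected too. A union bound over the finitely many pairs below any given total completes the proof. ∎

*Proof of Corollary 3.* We have $\hat q=q$ w.h.p. Theorem 3 then covers the adequate pairs, and Lemma 5 covers the underfitted ones. Only finitely many pairs precede $(K_s,K_r)$ in the search, and all are underfitted. ∎

### A.6. Useful lemmas

Lemmas 2 and 3 are published results. For the limiting measures in Lemma 2, see Hachem et al. (2007) and Alt et al. (2017). For the convergence of the norm, see Alt et al. (2017) and Husson (2022). Lemma 3 is eigenvalue rigidity (Bloemendal et al., 2014) together with the local law outside the spectrum (Knowles and Yin, 2017), for identity population covariance.

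**Lemma 2.** *Let $H$ be the dilation of a block noise matrix. There are compactly supported probability measures $\nu_a$ such that $n_a^{-1}\sum_{i\in a}f(H)_{ii}\to\int f\,d\nu_a$ for every continuous $f$. The norm $\|H\|$ converges to the largest point $\sigma_*$ of their supports. For $z>\sigma_*$, the functions $m_a(z)=\int(z-t)^{-1}\nu_a(dt)$ satisfy*
$$\frac1{m_a(z)}=z-\sum_bS_{ab}p_bm_b(z). \tag{12}$$

**Lemma 3.** *Let $H$ be the dilation of $R$, let $z=2+2n^{-1/4}$, and fix $j$ and $L$. For large $n$ and any deterministic unit vectors $w,w'$, with probability at least $1-n^{-L}$,*
$$\max_{i\le j}|\sigma_i(R)-2|\le n^{-1/2},\qquad|w^\top(z-H)^{-1}w'-w^\top w'|\le n^{-1/10}.$$

**Lemma 4.** *Let $\xi$ have covariance $\Sigma$ and independent centered coordinates bounded by $C$, each either zero or of variance at least $c$. Let the rows $\xi_1,\dots,\xi_N$ of $\Xi$ be independent copies of $\xi$. Fix $\eta\in(0,1)$. Let $M$ be deterministic and symmetric, with $\|M\|\le2$ and $\|M\|_F^2\le2\eta N$. Then the following hold with probability tending to one as $N\to\infty$, uniformly in $M$.*

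*(a) $\|\Xi M\Xi^\top-\operatorname{tr}(\Sigma M)I_N\|\le CN$.*

*(b) For a fixed bounded Lipschitz function $f$, or for $f(t)=t^2$,*
$$\sup_{y=Mx,\ \|x\|\le2}\Big|\frac1N\sum_if(\langle\xi_i,y\rangle)-\mathbb Ef(\langle\xi,y\rangle)\Big|\le C_f\sqrt\eta .$$

*Proof.* The inequalities named here are in Vershynin (2018).

(a) For a unit vector $x$, the vector $\Xi^\top x$ has independent sub-Gaussian coordinates and covariance $\Sigma$. The Hanson–Wright inequality gives $|x^\top\Xi M\Xi^\top x-\operatorname{tr}(\Sigma M)|\le CN$ with probability at least $1-2e^{-3N}$. Take a union bound over a $1/4$-net of size $9^N$.

(b) For bounded Lipschitz $f$, symmetrization and contraction bound the expected supremum by $C_f\|M\|_F/\sqrt N$. The bounded differences inequality then gives the claim. For $f(t)=t^2$, the matrix deviation inequality gives
$$\sup_y\big|\|\Xi y\|-\sqrt N\|\Sigma^{1/2}y\|\big|\le C(\|M\|_F+u)$$
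with probability at least $1-2e^{-u^2}$. Take $u=\sqrt{\eta N}$. ∎

**Lemma 5.** *For every $\theta>0$ there is $c>0$ such that, w.h.p., all $\theta$-mixed labels have $\hat T_n\ge c\sqrt n$. For an underfitted pair, all labels are $\theta$-mixed for some fixed $\theta>0$.*

*Proof.* Say that one estimated sender community contains sets $I,I'$ of size at least $\theta n$ from true communities $a\ne a'$. Choose $b$ with $B(a,b)\ne B(a',b)$. Choose a subset $J$ of community $b$, of size at least $n_b/k_r$, inside one estimated receiver community. Put
$$x=\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|,\qquad y=\mathbf 1_J/|J| .$$
Then $\|x\|\|y\|\le C/n$ and $x^\top\hat\Omega y=0$. On the event $\|A-\Omega\|\le C\sqrt n$,
$$x^\top(A-\hat\Omega)y=B(a,b)-B(a',b)+O(n^{-1/2}).$$
Setting the diagonal to zero changes this by $O(1/n)$. The denominator in $\hat R$ is constant on $(I\cup I')\times J$ and is at most $\sqrt n$. Hence $|x^\top\hat Ry|\ge c/\sqrt n$, and so $\|\hat R\|\ge c\sqrt n$.

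For the last statement, suppose that $k<K$ on one side. Each true community has a cluster containing at least a fraction $1/k$ of it, and two communities must share such a cluster. ∎

**Lemma 6.** *Fix $(k_s,k_r)$. W.h.p., all pure labels whose smallest community has size $n_{\min}\ge n^{2/3}$ satisfy*
$$\|\hat R-(R-PRQ)\|\le C\sqrt n/n_{\min}.$$

*Proof.* We have $\hat\Omega=PAQ$, and purity gives $P\Omega Q=\Omega$. Thus every entry of $\hat\Omega-\Omega$ is at most $\|A-\Omega\|/n_{\min}\le C\sqrt n/n_{\min}$ in absolute value. Also $A-\hat\Omega$, with its diagonal set to zero, is within $3$ of $\sqrt n(E-PEQ)$ in norm.

Both $\Omega$ and $\hat\Omega$ are constant on each estimated block. So on each block, $\hat R$ equals $1+O(\sqrt n/n_{\min})$ times $R-PRQ$, up to an error of norm $O(n^{-1/2})$. Summing over the at most $k_sk_r$ blocks proves the lemma. ∎
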